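\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{{\mathcal F_1}}
\newcommand{\Nb}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Uniform Monte-Carlo rates for two-layer neural networks\\ with values in $\ell^q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

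\begin{document}
\maketitle

\begin{abstract}
We consider two-layer networks whose neurons are maps $x\mapsto(Kx)_+$, where $K$ is a bounded operator into a vector lattice. Korolev proved that functions in the associated variation norm space are approximated by $n$ neurons at the rate $n^{-1/2}$, with the error measured in a metric for the weak-* topology. We show that for inputs in a Hilbert space and outputs in $\ell^q$, $1\le q\le\infty$, this rate holds in the norm of the output space, uniformly on the whole unit ball, and with bounded weights. The rate is optimal. It fails for inputs in $\ell^r$, $r>2$, and there are reflexive atomic output lattices with no uniform rate at all. The proof combines a contraction principle for Dirichlet energies with a dimension-free estimate for the $\ell^2\to\ell^q$ norm of Gaussian matrices with independent rows.
\end{abstract}

\tableofcontents

\section{Introduction}

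Let $\X$ be a Banach space and $\Y$ a Banach space with a lattice structure. A $\Y$-valued two-layer network with $n$ neurons is a map
\begin{equation}\label{eq:net}
 f_n(x)=\sum_{i=1}^n\alpha_i(K_ix)_+,\qquad x\in\X,
\end{equation}
where $\alpha_i\in\R$ and the operators $K_i\colon\X\to\Y$ have norm at most one. Biases are included by adding a coordinate to $\X$. Replacing the sum with an integral against a finite signed measure gives the variation norm space $\F(\X;\Y)$.

For $\Y=\R$ these are the usual ReLU networks. Dimension-independent rates of order $n^{-1/2}$ go back to Maurey \cite{Pisier} and Barron \cite{Barron}. They were developed for variation norm spaces in \cite{Bach,EMW}, and for Euclidean inputs they hold uniformly on the unit ball. Faster rates are available in a fixed dimension \cite{Matousek,Siegel}.

The vector-valued spaces were introduced by Korolev \cite{Korolev}, with $\Y=\ell^q$, $1<q\le\infty$, as a principal example. His direct approximation theorem gives the rate $n^{-1/2}$ at a given input and in Bochner spaces (see also Remark~\ref{rem:quantifier}). The error is measured in a weak-* metric, which for sequence spaces is
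\[
 d_*(y,y')=\sum_{j\ge1}2^{-j}|y_j-y_j'|.
\]
At accuracy $n^{-1/2}$, this metric sees only $O(\log n)$ output coordinates. The conclusions of \cite{Korolev} raise the question of whether the weak-* topology can be avoided.

Later norm estimates concern neurons that are a scalar feature times an output vector. Yang and Shi \cite{YS} obtain Bochner estimates between Hilbert spaces, and Sonoda et al.\ \cite{Sonoda} prove Hilbert-valued sampling bounds in mean square and on compact sets. Liu and Shen \cite{LS} obtain the Bochner rate $n^{-(1-1/p)}$ for outputs of type $p$, and a uniform bound on compact sets that involves their covering numbers. An absolutely convergent superposition of such ridge neurons maps the unit ball into a compact set, which excludes even the map $x\mapsto x_+$ on $\ell^2$. Maurey's sampling argument also applies to \eqref{eq:net} in Bochner spaces, where it gives the exponent $\min\{1/2,1-1/q\}$ for $\Y=\ell^q$, $q<\infty$. Uniformly on the unit ball, however, sampling operators from the representing measure gives no rate (Section~\ref{sec:examples}).

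Our main result, Theorem~\ref{thm:main}, states that if $\X$ is a separable Hilbert space and $1\le q\le\infty$, then every $f\in\F(\X;\ell^q)$ admits a network \eqref{eq:net} with
\begin{equation}\label{eq:main}
 \sup_{\|x\|\le1}\|f(x)-f_n(x)\|_{\ell^q}\le\frac{C_q\|f\|_\F}{\sqrt n},
 \qquad \sum_{i=1}^n|\alpha_i|\le C_q\|f\|_\F .
\end{equation}
We halve a wide network repeatedly, as is done for zonoids \cite{Matousek}, but make a separate selection in each output coordinate. For $q=2$, the linear counterpart of one halving step is the Kadison--Singer problem \cite{Weaver,MSS}. Most of our work concerns $2<q<\infty$, where the operator norm is not a spectral quantity and the general bounds for random selection contain a logarithm of the number of vectors \cite{GR}.

Signs are produced by the balancing principle of Guo, Fang and Lu \cite{GFL}, in the form due to Karingula and Lovett \cite{KL}. Fisher information and Dirichlet energies were used in discrepancy theory in \cite{SV,Bandeira,AS}. In particular, Akbas and Sra \cite{AS} reprove the Kadison--Singer theorem in this way, and we use their estimate when $q=2$.

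Section~\ref{sec:signs} reduces nonlinear constraints on signs to linear ones. Section~\ref{sec:energy} contains the estimates for operators into $\ell^q$. In Section~\ref{sec:variation} we prove the approximation theorem, first in finite dimensions and then in general, and examine its hypotheses.

\paragraph{Main contributions.}
\begin{itemize}
 \item We prove \eqref{eq:main} for all $1\le q\le\infty$, with a matching lower bound;
 \item we obtain the same rate for $L^q$-valued functions on compact sets, with a constant independent of the set;
 \item we prove a splitting theorem of Kadison--Singer type for ReLU layers from $\ell^2$ to $\ell^q$, $2\le q<\infty$;
 \item we show that neither $\X$ nor $\Y$ in \eqref{eq:main} can be replaced with an arbitrary space from the class considered in \cite{Korolev}.
\end{itemize}

\paragraph{Notation.} Hilbert space norms are written $|\cdot|$, and $[m]=\{1,\dots,m\}$. The exponent conjugate to $q$ is $q'$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $q$. A dyadic number is an integer power of $2$. A vector $g\in\R^{Nm}$ has coordinates $g_\nu$, $\nu=(i,j)\in[N]\times[m]$, and blocks $g_j\in\R^N$. The gradient with respect to $g_j$ is $\nabla_j$, and $\gamma$ is the standard Gaussian measure on $\R^{Nm}$.

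\section{Linear and nonlinear constraints on signs}\label{sec:signs}

\begin{definition}[Energy of a set]
For an open set $D\subset\R^{Nm}$ and $w\in(0,\infty)^m$, let
\[
 \lambda_w(D)=\inf_{0\ne\psi\in C_c^\infty(D)}
 \frac{\sum_jw_j\int|\nabla_j\psi|^2\,d\gamma}{\int\psi^2\,d\gamma},
 \qquad
 \lambda(D)=\sup\Big\{\lambda_w(D):\sum_jw_j=1\Big\}.
\]
\end{definition}
By truncation and mollification, bounded nonnegative Lipschitz functions that vanish outside $D$ may also be used as test functions. For a compact set $\Theta\subset\R^{Nm}$, put
\[
 D(\Theta)=\{g:\max_{\theta\in\Theta}\ip{g,\theta}<1\},\qquad
 \Theta^{\rm abs}=\{(|\theta_\nu|)_\nu:\theta\in\Theta\}.
\]
Part (ii) below is an analogue of the Gaussian contraction principle \cite{LT}.

\begin{lemma}\label{lem:compare}
\begin{enumerate}[(i)]
 \item If $D_1,\dots,D_r$ are nonempty, open, convex and symmetric about the origin, then $\lambda_w(\bigcap_lD_l)\le\sum_l\lambda_w(D_l)$.
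 \item For every compact $\Theta$ we have $\lambda(D(\Theta^{\rm abs}))\le\lambda(D(\Theta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ be the stationary Ornstein--Uhlenbeck process with independent coordinates and covariances $\mathbb E\,U_{ij}(s)U_{ij}(t)=e^{-w_j|s-t|}$. The process killed on leaving $D$ has a positive self-adjoint semigroup $P_T$ on $L^2(D,\gamma)$, whose Dirichlet form is the closure of $\mathcal D(\psi)=\sum_jw_j\int|\nabla_j\psi|^2d\gamma$ on $C_c^\infty(D)$ \cite[Sec.~4.4]{FOT}. Thus $\ip{1,P_T1}\le e^{-T\lambda_w(D)}$. If $\psi\in C_c^\infty(D)$ has norm one in $L^2(\gamma)$, then positivity and Jensen's inequality for the spectral measure give
\[
 \|\psi\|_\infty^2\ip{1,P_T1}\ge\ip{\psi,P_T\psi}\ge e^{-T\mathcal D(\psi)}.
\]
Consequently,
\begin{equation}\label{eq:FK}
 \lambda_w(D)=-\lim_{T\to\infty}\frac1T\log\mathbb P\big(U(t)\in D\text{ for all }t\in[0,T]\big).
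\end{equation}

By the Gaussian correlation inequality \cite{Royen}, the centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. With \eqref{eq:FK}, this gives (i).

The Gaussian processes $\sum_\nu\theta_\nu U_\nu(t)$ and $\sum_\nu|\theta_\nu|U_\nu(t)$, indexed by $\Theta\times[0,T]$, have equal variances, and every covariance of the second is at least that of the first. By Slepian's lemma \cite{Slepian}, the second is at least as likely as the first to stay below a given level. This gives (ii).

In both cases the finite-dimensional inequality is applied on finite index sets to the closed sets $s\overline D$, $s<1$. One then uses continuity of the paths and lets $s\uparrow1$.
\end{proof}

\begin{lemma}[{\cite[Lemma 1.4]{KL}}]\label{lem:KL}
Let $P$ be a finitely supported probability distribution on a Euclidean space, with mean $b$. Suppose that finitely many vectors $u_\nu$ satisfy $d_{\rm TV}(P,P+6u_\nu)\le1/3$, where $P+u$ is the translate of $P$ by $u$. Then there are signs $\eps_\nu$ such that $b+\sum_\nu\eps_\nu u_\nu$ lies in the convex hull of the support of $P$.
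\end{lemma}

The set $D(\Theta^{\rm abs})$ is not symmetric and gives only one-sided bounds. We recover two-sided bounds by placing a whole segment in it and controlling the centre of the segment in every block.

\begin{prop}\label{prop:signs}
Let $D_1,\dots,D_r\subset\R^{Nm}$ be open and convex with $\lambda(D_l)<\Lambda$. Put $A=2\sqrt\Lambda+1$ and $\kappa=1/(18rA)$. Then there are $\eps\in\{-1,1\}^{Nm}$ and $b^1,\dots,b^r\in\R^{Nm}$ such that
\[
 b^l+\kappa\eps\in D_l,\qquad b^l-\kappa\eps\in D_l,\qquad \max_j|b^l_j|\le A\qquad(l\in[r]).
\]
In particular, $\kappa\eps\in D_l$ whenever $D_l$ is symmetric.
\end{prop}
\begin{proof}
Fix $l$. Consider the convex hull of the vectors $(\int|\nabla_j\psi|^2d\gamma)_{j\in[m]}$, where $\psi\in C_c^\infty(D_l)$ and $\int\psi^2d\gamma=1$. It meets $(-\infty,\Lambda)^m$. Otherwise, separation would give a probability vector $w$ whose scalar product with each of these vectors is at least $\Lambda$. Mixing $w$ with an arbitrarily small multiple of the uniform vector would contradict $\lambda(D_l)<\Lambda$.

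Let $\rho=\sum_sp_s\psi_s^2$ be the convex combination that corresponds to a point of the intersection. The mean $b$ of the probability measure $\rho\gamma$ satisfies
\[
 |b_j|=\Big|\int\nabla_j\rho\,d\gamma\Big|\le2\sqrt\Lambda,
\]
by integration by parts and the Cauchy--Schwarz inequality. Identify $\gamma$ with its Lebesgue density and write $\partial_\nu^*=g_\nu-\partial_\nu$. Then
\[
 \partial_\nu(\psi^2\gamma)=\psi\,(\partial_\nu\psi-\partial_\nu^*\psi)\gamma,\qquad
 \|\partial_\nu^*\psi\|_{L^2(\gamma)}^2=\|\psi\|_{L^2(\gamma)}^2+\|\partial_\nu\psi\|_{L^2(\gamma)}^2 .
\]
It follows that $\|\partial_\nu(\rho\gamma)\|_{L^1}\le A$. Hence a shift by $\pm6\kappa e_\nu$ moves $\rho\gamma$ by at most $3\kappa A=1/(6r)$ in total variation distance.

Round $\rho\gamma$ to a cubic grid whose mesh divides $6\kappa$. This does not increase these distances. For a fine enough mesh, the resulting distribution $P_l$ has finite support in $D_l$, and its mean $b^l$ satisfies $\max_j|b_j^l|\le A$. Now apply Lemma~\ref{lem:KL} to $\bigotimes_l(P_l\otimes P_l)$ and the vectors $u_\nu=\kappa(e_\nu,-e_\nu,\dots,e_\nu,-e_\nu)$. The shift distances are at most $2r/(6r)=1/3$, and the support lies in the convex set $\prod_l(D_l\times D_l)$.
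\end{proof}

\section{Energy estimates for operators into $\ell^q$}\label{sec:energy}

Throughout this section $2\le q<\infty$. We prove two estimates. The first controls the error of a halving step, and the second allows the step to be repeated.

\begin{theorem}[Gaussian matrices with independent rows]\label{thm:gauss}
Let $A_1,\dots,A_m\in\R^{d\times N}$ and write $|x|_j=|A_j^Tx|$. Suppose that
\begin{equation}\label{eq:hyp}
 \max_j\|A_j\|_{\rm HS}\le1,\qquad \sum_j|x|_j^q\le|x|^q\quad(x\in\R^d).
\end{equation}
Let $G=G(g)$ be the $m\times d$ matrix with rows $v_j=A_jg_j$. Then there is a constant $C_q\ge1$ such that
\[
 \lambda\big(\{g:\|G(g)\|_{2\to q}<C_q\}\big)\lesssim1 .
\]
\end{theorem}

\begin{prop}[Balancing $q$-th moments]\label{prop:moments}
Let $M\ge N$, and let $k_\nu\in\R^d$, $\nu\in[N]\times[m]$, satisfy
\begin{equation}\label{eq:M}
 |k_\nu|\le1,\qquad \sum_\nu|\ip{k_\nu,x}|^q\le M|x|^q\quad(x\in\R^d).
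\end{equation}
Then there is an open symmetric convex set $W$ with $\lambda(W)\lesssim1$ and the following property. If $\eps$ is a sign vector, $0<\kappa\le1$ and $\kappa\eps\in W$, then
\[
 \sup_{|x|\le1}\Big|\sum_\nu\eps_\nu|\ip{k_\nu,x}|^q\Big|\lesssim\kappa^{-1}M^{4/5}.
\]
\end{prop}

\subsection{The Euclidean case}

For $q=2$, both statements follow from a result of Akbas and Sra.

\begin{lemma}[{\cite[Lemma 3.3 with $t=1$]{AS}}]\label{lem:AS}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $H_\nu$ be real symmetric matrices with $\|\sum_\nu H_\nu^2\|\le\eta_0$, and let $S=\sum_\nu g_\nu H_\nu$. Then the probability density
\[
 p(g)\propto\det(I-S^2)^{32}\,e^{28\tr S^2}\,\mathbf 1_{\{\|S\|<1\}}\,e^{-|g|^2/2}
\]
satisfies $\int(\partial_\nu p)^2/p\le1+C_0\tr H_\nu^2$ for every $\nu$.
\end{lemma}

Write $p=\psi^2\gamma$ with $\psi\ge0$. The function $\psi$ is bounded, Lipschitz and even. It is log-concave because $-32\log(1-s^2)-28s^2$ is convex. The Brascamp--Lieb variance inequality \cite{BrL} therefore gives $\int g_\nu^2\psi^2d\gamma\le1$. Integration by parts yields
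\[
 \int\frac{(\partial_\nu p)^2}{p}=4\int(\partial_\nu\psi)^2d\gamma+2-\int g_\nu^2\psi^2d\gamma\ge4\int(\partial_\nu\psi)^2d\gamma+1.
\]
Hence $\lambda(\{\|S\|<1\})\le C_0\max_j\sum_i\tr H_{ij}^2$. Theorem~\ref{thm:gauss} and Proposition~\ref{prop:moments} for $q=2$ follow by taking, respectively,
\[
 H_{ij}=\sqrt{\eta_0}\begin{pmatrix}0&e_j(A_je_i)^T\\(A_je_i)e_j^T&0\end{pmatrix}
 \qquad\text{and}\qquad H_\nu=\sqrt{\eta_0/M}\;k_\nu k_\nu^T .
\]
In both cases $\|\sum_\nu H_\nu^2\|\le\eta_0$ and $\sum_i\tr H_{ij}^2\le2\eta_0$.

\subsection{Localisation}

For $q>2$ we need a version of the Lov\'asz local lemma \cite{EL} that controls gradients. We write $E^\delta$ for the open $\delta$-neighbourhood of a set $E$.

\begin{lemma}\label{lem:LLL}
Let $\mathcal E$ be a finite family of closed subsets of $\R^{Nm}$. Suppose that each $E\in\mathcal E$ depends only on the blocks in a nonempty set $S_E\subset[m]$, and that for some $\delta_E\in(0,1]$
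\begin{equation}\label{eq:LLL}
 \sum_{E:\,j\in S_E}2^{|S_E|}\delta_E^{-2}\gamma(E^{\delta_E})\le1\qquad(j\in[m]).
\end{equation}
Then $\lambda(\R^{Nm}\setminus\bigcup\mathcal E)\le4$.
\end{lemma}
\begin{proof}
Put $u_E=(1-\dist(\cdot,E)/\delta_E)_+$ and $p_E=\gamma(E^{\delta_E})$. For $J\subset[m]$, let
\[
 \psi_J=\prod_{S_E\subset J}(1-u_E^2),\qquad Z_J=\int\psi_J^2\,d\gamma .
\]
We claim that $Z_J\ge Z_{J\setminus\{j\}}/2$ for $j\in J$. Indeed, by independence of the blocks and induction on $|J|$,
\[
 Z_{J\setminus\{j\}}-Z_J\le\sum_{j\in S_E\subset J}p_EZ_{J\setminus S_E}
 \le\sum_{j\in S_E}p_E2^{|S_E|-1}Z_{J\setminus\{j\}}\le\tfrac12Z_{J\setminus\{j\}}.
\]
In particular, $Z_{[m]}>0$.

Fix $j$ and write $\psi_{[m]}=\psi_{[m]\setminus\{j\}}\phi$, where $\phi$ collects the factors with $j\in S_E$. Let $\phi_E$ be $\phi$ with the factor $1-u_E^2$ omitted. The sum $\sum_Eu_E^2\phi_E$ is the probability that exactly one of a family of independent events occurs, so it is at most one. The Cauchy--Schwarz inequality then gives
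\[
 |\nabla_j\phi|^2\le\Big(\sum_{j\in S_E}2u_E|\nabla u_E|\phi_E\Big)^2\le4\sum_{j\in S_E}\delta_E^{-2}\mathbf 1_{E^{\delta_E}}\quad\text{a.e.}
\]
Using independence and the claim, we obtain
\[
 \int|\nabla_j\psi_{[m]}|^2d\gamma\le4\sum_{j\in S_E}\delta_E^{-2}p_EZ_{[m]\setminus S_E}\le4Z_{[m]}.\qedhere
\]
\end{proof}

As in the work of Bilu and Linial \cite{BL}, our constraints will be indexed by connected objects. Consider a finite graph in which every vertex is its own neighbour and has at most $\Delta$ neighbours. A \emph{word} is an integer-valued function $c$ on the vertices, and its length is $\|c\|_1$. Let $\Nb(c)$ be the set of neighbours of $\supp c$. A nonzero word is \emph{connected} if its support is connected under the relation of having a common neighbour. Every word is the sum of its connected components $c^l$, and the sets $\Nb(c^l)$ are pairwise disjoint. Moreover, for each vertex $j$,
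\begin{equation}\label{eq:count}
 \#\{c\text{ connected}:\ \|c\|_1=r,\ j\in\Nb(c)\}\le(4\Delta^4)^r .
\end{equation}
To see this, traverse a spanning tree of the support. The support then appears as the set of vertices reached at the odd steps of a walk of length $4r-3$ from $j$. Each support carries at most $4^r$ words of length $r$.

\subsection{Proof of Theorem~\ref{thm:gauss} for $q>2$}

In this proof, both $i$ and $j$ range over $[m]$. Put $\sigma_{ij}=\|A_i^TA_j\|_{\rm HS}$, so that $\sigma_{ij}^2=\sum_l|A_ie_l|_j^2$. By \eqref{eq:hyp} and the triangle inequality in $\ell^{q/2}$,
\begin{equation}\label{eq:sigma}
 \sum_j\sigma_{ij}^q\le1\qquad(i\in[m]).
\end{equation}
We construct three families of events, each contributing at most $1/3$ to \eqref{eq:LLL}. We then show that $\|G\|_{2\to q}\lesssim1$ outside their union.

\paragraph{Step 1: single rows and pairs.} Let $L\ge2$. The first two families, with $\delta_E=1$, are
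\[
 \{|v_j|\ge L\}\qquad\text{and}\qquad
 \{|\ip{v_i,v_j}|+|v_i|_j\ge L\sigma_{ij}^{1/2}\}\quad(i\ne j,\ \sigma_{ij}>0).
\]
The $1$-neighbourhood of the first event has measure at most $(L-1)^{-2}$. On the $1$-neighbourhood of the second we have, with $Q=A_i^TA_j$,
\[
 |g_i^TQg_j|+2|Q^Tg_i|+|Qg_j|+2\sigma_{ij}\ge L\sigma_{ij}^{1/2}.
\]
The left-hand side has $L^{2q}(\gamma)$ norm $\lesssim\sigma_{ij}$, so this neighbourhood has measure $\lesssim L^{-2q}\sigma_{ij}^q$. By \eqref{eq:sigma}, we can fix $L=L(q)$ such that each family contributes at most $1/3$. Outside these events,
\begin{equation}\label{eq:pairs}
 |v_j|\le L,\qquad |\ip{v_i,v_j}|+|v_i|_j\le L\sigma_{ij}^{1/2}\quad\text{for all }i\ne j.
\end{equation}

\paragraph{Step 2: sparse combinations of rows.} For dyadic $R\ge2$, call $i$ and $j$ neighbours if $i=j$ or $L\sigma_{ij}^{1/2}>R^{-3}$. By \eqref{eq:sigma}, the degrees are bounded by some $\Delta_R\lesssim R^{6q}$. Let $\chi(u)=\min\{1,u^{6q}\}$. For a word $c$ and $t>0$, put
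\[
 z_c=\sum_ic_iv_i,\qquad \mu_{t,c}=\sum_{j\in\Nb(c)\setminus\supp c}\chi(|z_c|_j/t).
\]
Let $L'\ge1$ be a constant to be chosen. The third family is indexed by $R$, a dyadic $t\in[1/R,R]$, a connected word $c$ with $\|c\|_1\le R$, and a set $T\subset\Nb(c)\setminus\supp c$ with $|T|\ge L'\|c\|_1\log_2R$. There are finitely many such choices. We put $S_E=T\cup\supp c$ and
\[
 E=\big\{|v_i|\le L\text{ for }i\in S_E,\quad |\ip{v_j,z_c}|\ge t\text{ for }j\in T,\quad L'\mu_{t,c}\le|T|\big\}.
\]
Moving a point of $E$ by at most $\delta\le1$ changes $\ip{v_j,z_c}$, $j\in T$, by at most $3LR\delta$, and changes $\mu_{t,c}$ by at most $6qR^3\Delta_R\delta$. Thus we can take $\delta_E=R^{-C_1}$, with $C_1=C_1(q)$ independent of $L'$, so that on $E^{\delta_E}$
\[
 |\ip{v_j,z_c}|\ge t/2\quad(j\in T),\qquad \mu_{t,c}\le|T|/L'+1\le2|T|/L'.
\]

Condition on the blocks in $\supp c$, which determine $z_c$ and $\mu_{t,c}$. For $j\notin\supp c$, the variables $\ip{v_j,z_c}$ are then independent centred Gaussians with variances $|z_c|_j^2$. Each has modulus at least $t/2$ with probability at most $C_2\chi(|z_c|_j/t)$, where $C_2=C_2(q)$. Hence, for fixed $R,t,c$ and large $L'$,
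\[
 \sum_{|T|=k}\gamma(E^{\delta_E})\le\frac{(2C_2k/L')^k}{k!}\le8^{-k}.
\]
Since $2^{|S_E|}\le4^{|T|}$, the sum of $2^{|S_E|}\gamma(E^{\delta_E})$ over all admissible $T$ is at most $2R^{-L'\|c\|_1}$. As $S_E\subset\Nb(c)$, the bound \eqref{eq:count} shows that the third family contributes at most
\[
 \sum_R(2\log_2R+1)R^{2C_1}\sum_{r\ge1}2\,(4\Delta_R^4R^{-L'})^r
\]
to \eqref{eq:LLL}. We fix $L'=L'(q)$ so large that this is at most $1/3$.

\paragraph{Step 3: a truncated moment bound.} From now on, $g$ lies outside all the events. Let $R$ and $t$ be as in Step 2, let $c$ be any word with $\|c\|_1\le R$, and put $z=z_c$. We claim that
\begin{equation}\label{eq:level}
 \#\{j:|\ip{v_j,z}|\ge2t\}\lesssim\sum_j\chi(|z|_j/t)+\|c\|_1\log R.
\end{equation}
Let $c^l$ be the components of $c$ and $z^l=z_{c^l}$. By \eqref{eq:pairs}, we have $|\ip{v_j,z}|\le R^{-2}<2t$ for $j\notin\Nb(c)$, and
\begin{equation}\label{eq:local}
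 |\ip{v_j,z-z^l}|+|z-z^l|_j\le R^{-2}\le t/R\qquad(j\in\Nb(c^l)).
\end{equation}
So every index counted in \eqref{eq:level} lies in $\supp c$ or in one of the sets
\[
 T_l=\{j\in\Nb(c^l)\setminus\supp c^l:|\ip{v_j,z^l}|\ge t\}.
\]
Since no event of the third family occurs, $|T_l|\le L'(\mu_{t,c^l}+\|c^l\|_1\log_2R)$. By \eqref{eq:local} and the disjointness of the sets $\Nb(c^l)$,
\[
 \sum_l\mu_{t,c^l}\lesssim\sum_j\chi(|z|_j/t)+\|c\|_1\Delta_RR^{-6q}.
\]
This proves \eqref{eq:level}.

Now suppose that $r\ge2$, $\|c\|_1\le r$ and $1\le\tau\le r^2$. For each dyadic $t\le\tau$, apply \eqref{eq:level} with the least dyadic $R\ge\max\{r^2,1/t\}$, multiply by $(4t)^q$ and sum. Since $\sum_tt^q\chi(u/t)\lesssim u^q$, we obtain from \eqref{eq:hyp} that
\begin{equation}\label{eq:trunc}
 \sum_{j:\,|\ip{v_j,z}|\le\tau}|\ip{v_j,z}|^q\lesssim|z|^q+\tau^qr\log r .
\end{equation}

\paragraph{Step 4: the operator norm.} Let $\Lambda=\|G\|_{2\to q}$ and $p=q'<2$. We may assume that $\Lambda$ exceeds any given constant depending on $q$. Choose $y$ with $\|y\|_p=1$ and $|G^Ty|=\Lambda$, and put $x=G^Ty/\Lambda$. Then $\ip{Gx,y}=\Lambda$, and equality in H\"older's inequality gives
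\begin{equation}\label{eq:flat}
 \Lambda|y_j|^{p-1}=|\ip{v_j,x}|\le L .
\end{equation}
In particular, $|y_j|^p\le1/3$ for all $j$.

We split $y$ into two parts of comparable mass, an idea from the Christ--Kiselev lemma \cite{CK}. Write $y=y'+y''$, where $y'$ consists of the largest coordinates and $\|y'\|_p^p\in[1/3,2/3]$. Then $\|y'\|_p^2+\|y''\|_p^2\le(2/3)^{2/p-1}=:1-2\vartheta$, with $\vartheta>0$. Expanding $|G^Ty|^2$ gives
\[
 \ip{G^Ty',G^Ty''}\ge\vartheta\Lambda^2.
\]
Let $s$ be the least modulus of a nonzero coordinate of $y'$, and put $u=s^{1-p}$. Then
\[
 \|y'\|_1\le u,\qquad \|y''\|_\infty\le s=u^{1-q},\qquad u\ge\Lambda/L,
\]
where the last inequality is \eqref{eq:flat}.

The vector $G^Ty'/u$ is the mean of a random vector with values in $\{0,\pm v_1,\dots,\pm v_m\}$. Averaging $r=\lceil u^2\rceil$ independent copies, as in Maurey's lemma \cite{Pisier}, we find a word $c$ with $\|c\|_1\le r$ such that $z=z_c$ satisfies $|\frac urz-G^Ty'|\le L$. For large $\Lambda$ it follows that
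\begin{equation}\label{eq:lower}
 |z|\le4u\Lambda,\qquad
 \ip{Gz,y''}\ge\frac ru(\vartheta\Lambda^2-L\Lambda)\ge\frac\vartheta2u\Lambda^2 .
\end{equation}
Put $\eta=\frac12-\frac1q>0$ and $\tau=\Lambda^2u^\eta$. For large $\Lambda$ we have $1\le\tau\le L^2u^{2+\eta}\le r^2$. The indices with $|\ip{v_j,z}|>\tau$ contribute to $\ip{Gz,y''}$ at most
\[
 s\,\tau^{1-q}\|Gz\|_q^q\le u^{1-q}\tau^{1-q}(4u\Lambda^2)^q=4^qu\Lambda^2u^{-\eta(q-1)}.
\]
By \eqref{eq:trunc} and H\"older's inequality, the other indices contribute at most a constant times
\[
 |z|+\tau(r\log r)^{1/q}\lesssim u\Lambda^2(\Lambda^{-1}+u^{-\eta}\log u).
\]
Comparison with \eqref{eq:lower} gives $1\lesssim\Lambda^{-1}+u^{-\eta}\log u$. Since $u\ge\Lambda/L$, this forces $\Lambda\lesssim1$. Lemma~\ref{lem:LLL} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:moments} for $q>2$}

Let $\varphi(u)=|u|^q(1-|\log_2|u||)_+$, with $\varphi(0)=0$. This function is bounded and Lipschitz, and it vanishes for $|u|\le1/2$. Fix a dyadic $t_0$ with $Nmt_0^q\le1$. Below, $t$ runs over the dyadic numbers in $[t_0,1]$. Then
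\begin{equation}\label{eq:partition}
 0\le|u|^q-\sum_tt^q\varphi(u/t)\le t_0^q\qquad(|u|\le1).
\end{equation}
For each $t$, put $\delta=\frac18M^{-1/4}t^{(q-2)/4}$ and $s=\delta t$. Call $\nu$ and $\nu'$ neighbours if $\nu=\nu'$ or $|\ip{k_\nu,k_{\nu'}}|>s^2$. By \eqref{eq:M}, the degrees are at most $\Delta_t=1+Ms^{-2q}\le(2M/t)^{C_3}$, where $C_3=C_3(q)$. For a word $c$, define $z_c\in\R^d$ and $h^{t,c}\in\R^{Nm}$ by
\[
 z_c=s\sum_\nu c_\nu k_\nu,\qquad h^{t,c}_\nu=\varphi(\ip{k_\nu,z_c}/t)\,\mathbf 1_{\{\nu\in\Nb(c)\}}.
\]
For a constant $L\ge3$, let $W$ be the intersection of the finitely many slabs
\[
 |\ip{g,h^{t,c}}|<L\sqrt{\|c\|_1\log(2M/t)}\;|h^{t,c}|,
\]
over all $t$ and all connected words $c$ with $\|c\|_1\le s^{-2}$ and $h^{t,c}\ne0$.

If $|h|=1$ and $b\ge2$, the test function $\min\{1,(b-|\ip{g,h}|)_+\}$ shows that
\[
 \lambda_w(\{|\ip{g,h}|<b\})\le4e^{-b^2/8}\sum_jw_j|h_j|^2.
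\]
Each block has $N\le M$ coordinates. Lemma~\ref{lem:compare}(i) and \eqref{eq:count} therefore give, for large $L=L(q)$,
\[
 \lambda(W)\le4N\sum_t\sum_{r\ge1}(4\Delta_t^4)^r\Big(\frac t{2M}\Big)^{L^2r/8}\le1.
\]

Suppose that $\kappa\eps\in W$ and $|x|\le1$, and fix $t$. We approximate $x$ by the perceptron iteration \cite{Novikoff}. Start from $z=0$. As long as $|\ip{k_\nu,x-z}|>s$ for some $\nu$, add $\pm sk_\nu$ to $z$, with the sign of this scalar product. Each step decreases $|x-z|^2$ by at least $s^2$. So we arrive at a word $c$ with $\|c\|_1\le s^{-2}$ and $|\ip{k_\nu,x-z_c}|\le s$ for all $\nu$.

Let $c^l$ be the components of $c$. The definition of the graph gives
\[
 |\ip{k_\nu,x-z_{c^l}}|\le2s\quad(\nu\in\Nb(c^l)),\qquad
 |\ip{k_\nu,x}|\le2s\quad(\nu\notin\Nb(c)).
\]
Note that $2s\le t/4$. Hence the vectors $(\varphi(\ip{k_\nu,x}/t))_\nu$ and $\sum_lh^{t,c^l}$ differ by $\lesssim\delta$ in each coordinate. Both vanish unless $|\ip{k_\nu,x}|>t/4$, which holds for at most $M(4/t)^q$ indices. Since the vectors $h^{t,c^l}$ have disjoint supports, the Cauchy--Schwarz inequality gives
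\begin{align*}
 t^q\Big|\sum_\nu\eps_\nu\varphi(\ip{k_\nu,x}/t)\Big|
 &\lesssim\delta M+\kappa^{-1}t^q\sqrt{\log(2M/t)}\sum_l\|c^l\|_1^{1/2}|h^{t,c^l}|\\
 &\lesssim\delta M+\kappa^{-1}\sqrt{\log(2M/t)}\;s^{-1}M^{1/2}t^{q/2}\\
 &\lesssim\kappa^{-1}M^{3/4}t^{(q-2)/4}\sqrt{\log(2M/t)}.
\end{align*}
As $q>2$, the sum over $t$ is $\lesssim\kappa^{-1}M^{4/5}$. The remainder in \eqref{eq:partition} contributes at most one. \qed

\section{Variation norm spaces}\label{sec:variation}

\subsection{The finite-dimensional case}

An \emph{array of width $N$} is a family $k=(k_{ij})_{i\in[N],j\in[m]}$ in the unit ball of $\R^d$. We associate with it
\[
 F_k(x)=\Big(\frac1N\sum_i\ip{k_{ij},x}_+\Big)_{j\in[m]},\qquad
 \beta(k)=\max\Big\{1,\ \sup_{|x|\le1}\frac1N\sum_{i,j}|\ip{k_{ij},x}|^q\Big\}.
\]

\begin{theorem}[Splitting]\label{thm:split}
Let $2\le q<\infty$ and let $k$ be an array of width $2N$. For each $j$, the $2N$ vectors $k_{ij}$ can be divided into two groups of $N$ in such a way that the resulting arrays $k^+$ and $k^-$ satisfy
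\[
 \sup_{|x|\le1}\|F_{k^\pm}(x)-F_k(x)\|_q\le C\beta(k)^{1/q}N^{-1/2},\qquad
 \beta(k^\pm)\le(1+CN^{-1/5})\beta(k),
\]
where $C$ depends only on $q$.
\end{theorem}
\begin{proof}
Divide $k$ arbitrarily into arrays $k'$ and $k''$ of width $N$. Both satisfy \eqref{eq:M} with $M=2N\beta(k)$. Put $B=\sqrt N(M/N)^{1/q}$, and let $A_j$ be the matrix with columns $k'_{ij}/B$. Then \eqref{eq:hyp} holds, since $B^2\ge N$ and
\[
 \sum_j|x|_j^q\le B^{-q}N^{q/2-1}\sum_{i,j}|\ip{k'_{ij},x}|^q\le|x|^q .
\]
The set in Theorem~\ref{thm:gauss} equals $D(\Theta)$, where
\[
 \Theta=\big\{\big(y_j\ip{k'_{ij},x}/(C_qB)\big)_{i,j}:\ |x|\le1,\ \|y\|_{q'}\le1\big\}.
\]
By Lemma~\ref{lem:compare}(ii), the set $D(\Theta^{\rm abs})$ has bounded energy too. Apply Proposition~\ref{prop:signs} to six sets: $D(\Theta)$, $D(\Theta^{\rm abs})$, the set $W$ of Proposition~\ref{prop:moments}, and their counterparts for $k''$. We obtain a sign vector $\eps$ and a constant $\kappa\in(0,1]$ depending only on $q$.

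Let $b$ be the centre associated with $D(\Theta^{\rm abs})$. Take $|x|\le1$ and $y\ge0$ with $\|y\|_{q'}\le1$, and let $\theta\in\Theta^{\rm abs}$ be the corresponding point. From $\ip{b\pm\kappa\eps,\theta}<1$ we get
\[
 \kappa|\ip{\eps,\theta}|\le1+|\ip{b,\theta}|\le1+\max_j|b_j|\sum_jy_j|x|_j\lesssim1.
\]
Splitting a general $y$ into positive and negative parts yields $\|(\sum_i\eps_{ij}|\ip{k'_{ij},x}|)_j\|_q\lesssim B$. The same bound holds without the absolute values, because $\kappa\eps\in D(\Theta)$. Since $u_+=(u+|u|)/2$ and $\kappa\eps\in W$, we conclude that
\begin{equation}\label{eq:disc}
 \Big\|\Big(\sum_i\eps_{ij}\ip{k'_{ij},x}_+\Big)_j\Big\|_q\lesssim B,\qquad
 \Big|\sum_{i,j}\eps_{ij}|\ip{k'_{ij},x}|^q\Big|\lesssim M^{4/5}\qquad(|x|\le1).
\end{equation}
The same estimates hold for $k''$.

Set $(k^+_{ij},k^-_{ij})=(k'_{ij},k''_{ij})$ if $\eps_{ij}=1$, and exchange the two vectors otherwise. For any function $\Phi$ on $\R^d$,
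\[
 \Phi(k_{ij}^\pm)=\tfrac12\big(\Phi(k'_{ij})+\Phi(k''_{ij})\big)\pm\tfrac12\eps_{ij}\big(\Phi(k'_{ij})-\Phi(k''_{ij})\big).
\]
Both claims follow from \eqref{eq:disc} by taking $\Phi=\ip{\cdot,x}_+$ and $\Phi=|\ip{\cdot,x}|^q$.
\end{proof}

\begin{cor}\label{cor:rows}
Let $2\le q<\infty$. Let $\rho_1,\dots,\rho_m$ be probability measures on the unit ball of $\R^d$ with $\sum_j\int|\ip{k,x}|^qd\rho_j(k)\le|x|^q$ for all $x$, and put $f(x)=(\int\ip{k,x}_+d\rho_j(k))_j$. For every dyadic $n\ge1$ there are $m\times d$ matrices $K_1,\dots,K_n$ with
\begin{equation}\label{eq:finite}
 \max_i\|K_i\|_{2\to q}\lesssim1,\qquad
 \sup_{|x|\le1}\Big\|f(x)-\frac1n\sum_{i=1}^n(K_ix)_+\Big\|_q\lesssim n^{-1/2}.
\end{equation}
\end{cor}
\begin{proof}
Draw the $k_{ij}$ independently from $\rho_j$. By the law of large numbers and equicontinuity on the compact unit ball, some array $k$ of dyadic width larger than $n$ has $\beta(k)\le2$ and $\sup_{|x|\le1}\|F_k(x)-f(x)\|_q\le n^{-1/2}$.

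Apply Theorem~\ref{thm:split} to $k$, then to both halves, and so on down to width one. The product $\prod_{l\ge0}(1+C2^{-l/5})$ converges, so all arrays obtained have $\beta\lesssim1$. Let $\tilde k$ be one of those of width $n$. Summing the errors gives
\[
 \sup_{|x|\le1}\|F_{\tilde k}(x)-F_k(x)\|_q\lesssim\sum_{l\ge0}(2^ln)^{-1/2}\lesssim n^{-1/2}.
\]
The array $\tilde k$ has $n$ descendants of width one. Each of them is the list of rows of a matrix $K_i$ with $\|K_i\|_{2\to q}^q\le\beta\lesssim1$, and $F_{\tilde k}(x)=\frac1n\sum_i(K_ix)_+$.
\end{proof}

\begin{prop}\label{prop:finite}
Let $1\le q\le\infty$, let $a$ be a probability measure on the $m\times d$ matrices with $\|K\|_{2\to q}\le1$, and put $f(x)=\int(Kx)_+\,da(K)$. For every dyadic $n\ge1$ there are matrices satisfying \eqref{eq:finite}.
\end{prop}
\begin{proof}
For $2\le q<\infty$, apply Corollary~\ref{cor:rows} to the laws of the rows of $K$.

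The case $q=\infty$ is the classical scalar estimate. By symmetrisation and contraction \cite[Lemma 6.3 and Thm.~4.12]{LT}, $n$ independent samples of the $j$-th row approximate the $j$-th coordinate of $f$ with expected uniform error at most $4/\sqrt n$. Choose a good sample for each $j$ separately. The resulting matrices have rows of norm at most one.

Let $1\le q<2$, and define $r\ge2$ by $1/r=1/q-1/2$. By approximation we may assume that $a$ has finite support. Maurey's factorisation theorem \cite{Maurey} writes each $K$ with $\|K\|_{2\to q}\le1$ as
\[
 K=\diag(\delta)\,U,\qquad \delta\ge0,\quad\|\delta\|_r\le1,\quad\|U\|_{2\to2}\le C,
\]
where $C$ depends only on $q$. Regard $\delta$ and the rows $u_j$ of $U$ as functions of $K$, and put $\bar\delta_j=(\int\delta_j^2\,da)^{1/2}$. Jensen's inequality gives $\|\bar\delta\|_r\le1$. Coordinates with $\bar\delta_j=0$ may be discarded. Let $\theta_j=\delta_j/\bar\delta_j$ and $p_j=(1+\theta_j^2)/2$, and let $\rho_j$ be the law of $\theta_ju_j/p_j$ under the probability measure $p_j\,da$. Since $\theta_j\le p_j$ and $\theta_j^2\le2p_j$, the measure $\rho_j$ is supported in the ball of radius $C$, and
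\[
 \sum_j\int\ip{k,x}^2d\rho_j(k)\le2C^2|x|^2,\qquad
 f(x)_j=\bar\delta_j\int\ip{k,x}_+d\rho_j(k).
\]
After rescaling, Corollary~\ref{cor:rows} applies with exponent $2$. It remains to compose the resulting matrices with $\diag(\bar\delta)$, which is a contraction from $\ell^2$ to $\ell^q$ and commutes with taking the positive part.
\end{proof}

\subsection{The infinite-dimensional case}

Let $\X$ be a separable Hilbert space with a fixed orthonormal basis, and let $\mathbb B$ be the unit ball of the space of bounded operators $\X\to\ell^q$. Under convergence of matrix entries, $\mathbb B$ is compact and metrisable. For $q>1$ this is the weak-* topology used in \cite{Korolev}.

\begin{definition}[Variation norm space]
For a finite signed Borel measure $a$ on $\mathbb B$, let $f_a(x)=\int(Kx)_+\,da(K)$, where the integral is taken coordinatewise. The space $\F(\X;\ell^q)$ consists of these maps, with the norm $\|f\|_\F=\inf\{\|a\|_{\mathcal M}:f=f_a\}$. Here $\|a\|_{\mathcal M}$ is the total variation norm.
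\end{definition}

By Minkowski's inequality, $\|f(x)-f(x')\|_q\le\|f\|_\F|x-x'|$.

\begin{theorem}[Direct approximation]\label{thm:main}
For every $1\le q\le\infty$ there is a constant $C_q$ with the following property. Let $\X$ be a separable Hilbert space, $f\in\F(\X;\ell^q)$ and $n\ge1$.
\begin{enumerate}[(i)]
 \item There is a network \eqref{eq:net} with $\|K_i\|\le1$, rational $\alpha_i$ and $\sum_i|\alpha_i|\le C_q\|f\|_\F$ such that
 \[
  \|f(x)-f_n(x)\|_q\le\frac{C_q\|f\|_\F\,|x|}{\sqrt n}\qquad\text{for all }x\in\X.
 \]
 \item If $1\le p<\infty$ and $\mu$ is a probability measure on $\X$ with finite $p$-th moment $m_p(\mu)$, there is a network with finite-rank operators and the same bounds on the weights such that
 \[
  \|f-f_n\|_{L^p_\mu(\X;\ell^q)}\le\frac{C_q\|f\|_\F\,m_p(\mu)^{1/p}}{\sqrt n}.
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose first that $f=f_a$ for a probability measure $a$, and that $n$ is dyadic. Let $\Pi_d$ denote the projection onto the first $d$ coordinates in either space. Proposition~\ref{prop:finite}, applied to the law of $\Pi_dK\Pi_d$, gives operators $K_1^d,\dots,K_n^d$ that satisfy \eqref{eq:finite} for the map $\Pi_df(\Pi_d\,\cdot)$. Along a subsequence they converge entrywise to operators $K_i$ with $\|K_i\|\lesssim1$. For finitely supported $x$ and fixed $m$, passing to the limit gives
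\[
 \Big\|\Pi_m\Big(f(x)-\frac1n\sum_i(K_ix)_+\Big)\Big\|_q\lesssim\frac{|x|}{\sqrt n}.
\]
Let $m\to\infty$, and extend the estimate to all $x$ by Lipschitz continuity.

In general, choose $a$ with $f=f_a$ and $\|a\|_{\mathcal M}\le2\|f\|_\F$. For $n\ge2$, apply the above to the normalised positive and negative parts of $a$, using the largest dyadic width not exceeding $n/2$ for each. For $n=1$, take the zero network. By positive homogeneity, we may divide each operator by a factor of order one and multiply its coefficient by the same factor, so that $\|K_i\|\le1$ and $\alpha_i$ is rational.

(ii) For the network from (i),
\[
 \|f(x)-f_n(\Pi_dx)\|_q\lesssim\|f\|_\F\big(n^{-1/2}|x|+|x-\Pi_dx|\big).
\]
The last term tends to zero in $L^p_\mu$ as $d\to\infty$, by dominated convergence.
\end{proof}

\begin{remark}
A pointwise limit of networks with bounded $\sum_i|\alpha_i|$ belongs to $\F$, by weak-* compactness of bounded sets of measures on $\mathbb B$. This is the inverse theorem of \cite{Korolev}. Hence $\F(\X;\ell^q)$ consists exactly of the limits of such sequences under uniform norm convergence on bounded sets.
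\end{remark}

The next result covers nonatomic Lebesgue spaces, where lattice operations are not weakly-* continuous.

\begin{cor}
Let $\X$ be a separable Hilbert space and $1\le q<\infty$. Let $f(x)=\int(K_\omega x)_+\,da(\omega)$, where $a$ is a finite signed measure, the operators $K_\omega\colon\X\to L^q(\Omega)$ are contractions, and $\omega\mapsto K_\omega x$ is strongly measurable for each $x$. For every $n$ and every compact subset $Q$ of the unit ball there is a network \eqref{eq:net} with
\[
 \sum_i|\alpha_i|\lesssim\|a\|_{\mathcal M},\qquad
 \sup_{x\in Q}\|f(x)-f_n(x)\|_{L^q}\lesssim\|a\|_{\mathcal M}\,n^{-1/2}.
\]
The constants do not depend on $Q$.
\end{cor}
\begin{proof}
Choose $d$ with $|x-\Pi_dx|\le n^{-1/2}$ on $Q$. The map $\omega\mapsto K_\omega\Pi_d$ is Bochner integrable in the operator norm. It can therefore be approximated in $L^1(|a|)$ by maps with finitely many values, each a finite-rank contraction whose range consists of simple functions. These ranges lie in a sublattice that is lattice isometric to some $\ell^q_m$. Apply Theorem~\ref{thm:main} there.
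\end{proof}

\subsection{Examples}\label{sec:examples}

The lower bounds below hold for networks with arbitrary coefficients $\alpha_i$. In other input and output spaces we use only the fact that a finite network has $\F$ norm at most $\sum_i|\alpha_i|$.

\paragraph{Optimality of the rate.} Let $\X$ be a Hilbert space containing $\R^{n+1}$, and let $f(x)=e_1\int\ip{k,x}_+dk$, where $k$ is uniformly distributed on the unit sphere of $\R^{n+1}$. Then $\|f\|_\F\le1$. Given any network with $n$ neurons, some unit vector $x\in\R^{n+1}$ is annihilated by the first rows of all the $K_i$. The error at $x$ is at least $\int\ip{k,x}_+dk\ge(2\pi(n+1))^{-1/2}$. Thus, if $\dim\X=\infty$, the worst-case uniform error over the unit ball of $\F(\X;\ell^q)$ has the exact order $n^{-1/2}$ for every $q$.

\paragraph{Failure of sampling.} Let $q\ge2$, and index the input and output coordinates by the $n$-element subsets $J\subset[2n]$. Let $K_i$ be the projection onto the coordinates $J\ni i$, and put $f(x)=\frac1{2n}\sum_{i=1}^{2n}(K_ix)_+$. A network that uses only $n$ of these operators vanishes at $e_J$, where $J$ is the set of unused indices. On the other hand, $f(e_J)=e_J/2$. So the operators in Theorem~\ref{thm:main} cannot in general be taken from the support of a given representing measure.

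\paragraph{Other input spaces.} We use the following fact.
\begin{equation}\label{eq:extreme}
 \begin{minipage}{0.85\textwidth}
 A subspace of $\R^{2n}$ of dimension at least $n$ contains a point of $[-1,1]^{2n}$ with at least $n$ coordinates equal to $\pm1$.
 \end{minipage}
\end{equation}
Any extreme point of its intersection with the cube has this property.

Let $\X=\ell^r$, $2<r\le\infty$, and $f(x)=\frac1{4n}\sum_{i=1}^{2n}|x_i|\,e_1$, so that $\|f\|_\F\le1$. Given a network with $n$ neurons, apply \eqref{eq:extreme} to the common kernel of the first rows. At the resulting point $x$, the first coordinate of the network vanishes, while $f(x)_1\ge1/4$ and $\|x\|_r\le(2n)^{1/r}$. The uniform error is therefore at least $\frac14(2n)^{-1/r}$.

\begin{remark}\label{rem:quantifier}
In the proof of the pointwise estimate in \cite{Korolev}, the sample is selected after the input has been fixed. The last example involves only the first output coordinate. It shows that for general $\X$ this dependence on the input cannot be removed, even in the metric $d_*$.
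\end{remark}

\paragraph{Other output spaces.} A Hilbert input space alone does not guarantee any uniform rate.

\begin{prop}\label{prop:counter}
For every $n\ge2$ there are a Euclidean space $\R^d$, a finite-dimensional Banach lattice $\Y$ and a map $f$ with $\|f\|_{\F(\R^d;\Y)}\le1$ such that every network with $n$ neurons has error greater than $1/9$ somewhere on the unit ball.
\end{prop}
\begin{proof}
Let $\delta=1/(200n)$, and let $d$ be large. Let $\mathcal V$ be the set of linear isometries $\R^{2n}\to\R^d$, with its invariant probability measure. Choose a finite set $J\subset\mathcal V$ and a measurable map $\pi\colon\mathcal V\to J$ with $\|\pi(V)-V\|\le\delta$. Call $S\subset J$ admissible if $\sum_{j\in S}\ip{je_i,x}^2\le4|x|^2$ for all $i\in[2n]$ and $x\in\R^d$. Singletons are admissible. Let $\Y=\R^J$ with the lattice norm
\[
 \|y\|_\Y=\frac12\max_{S\text{ admissible}}\Big(\sum_{j\in S}y_j^2\Big)^{1/2}.
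\]
The operators $K_ix=(\ip{je_i,x})_{j\in J}$ are contractions. Hence the map $f(x)=(\frac1{4n}\|j^Tx\|_1)_{j\in J}$, which is the average of the neurons $(\pm K_ix)_+$, has $\|f\|_\F\le1$.

Suppose that a network $h$ with $n$ neurons has error at most $1/9$ on the unit ball. By homogeneity, $|h(x)_j|\le|x|$ for all $x$ and $j$. Let $\Sigma=\{v\in\R^{2n}:|v|=1,\ \|v\|_\infty\le n^{-1/2}\}$. By \eqref{eq:extreme}, for each $j\in J$ there is $v(j)\in\Sigma$ such that $jv(j)$ is annihilated by the $j$-th rows of all the operators in $h$. Covering $\Sigma$ by finitely many $\delta$-balls, we find $v\in\Sigma$ such that
\[
 \mathcal A=\{V\in\mathcal V:|v(\pi(V))-v|\le\delta\}
\]
has measure at least $p_n>0$, where $p_n$ depends only on $n$.

Choose $x$ uniformly on the unit sphere of $\R^d$. Given $x$, choose $V_1,\dots,V_n$ independently and uniformly among the isometries with $Vv=x$. By Jensen's inequality, all of them lie in $\mathcal A$ with probability at least $p_n^n$. For $l\ne l'$, the variable $\ip{V_le_i,V_{l'}e_i}$ has mean $v_i^2$ and variance at most $1/(d-1)$. So, if $d$ is large in terms of $n$, there is a realisation in which all $V_l$ lie in $\mathcal A$ and all these variables are within $\delta$ of their means.

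Put $j_l=\pi(V_l)$. For each $i$, the Gram matrix of $(j_le_i)_{l\in[n]}$ has unit diagonal and off-diagonal entries of modulus at most $1/n+3\delta$. Thus the $j_l$ are distinct and form an admissible set. Since $|x-j_lv(j_l)|\le2\delta$,
\[
 |h(x)_{j_l}|=|h(x-j_lv(j_l))_{j_l}|\le2\delta .
\]
On the other hand, $|j_l^Tx-v|\le\delta$ and $\|v\|_1\ge\sqrt n$, so $f(x)_{j_l}\ge1/(4\sqrt n)-\delta$. It follows that $\|f(x)-h(x)\|_\Y\ge\frac18-\frac32\delta\sqrt n>\frac19$, a contradiction.
\end{proof}

The $\ell^2$-sum of these lattices is reflexive and has a $1$-unconditional basis, so it satisfies the hypotheses of \cite{Korolev}. For this output space and $\X=\ell^2$, the worst-case uniform error over the unit ball of $\F$ does not tend to zero.

\section{Summary and conclusions}

For Hilbert inputs and outputs in $\ell^q$, the weak-* metric in the direct approximation theorem of \cite{Korolev} can be replaced with the norm. A single network with bounded weights serves all inputs, and the rate $n^{-1/2}$ is sharp for every $1\le q\le\infty$, regardless of the type of $\ell^q$. The examples show that some restriction on each of the two spaces is necessary.

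As in \cite{Korolev}, we count operator-valued neurons and not scalar parameters. The proof does not provide an efficient algorithm, and its constants deteriorate as $q\downarrow2$ and as $q\to\infty$. We do not know whether $C_q$ can be taken independent of $q$, or whether the theorem extends to outputs in Lipschitz spaces.

\end{document}
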